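# Second-order stationarity has exponential oracle complexity when the Hessian is only bounded

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many derivative samples are needed to come within distance ε of a point where the gradient is small and the Hessian satisfies $\nabla^2 f\succeq-\gamma I$. The objective $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient and initial optimality gap at most Δ. As in nonsmooth optimization, no modulus of continuity of the Hessian is prescribed. For $n\ge2$, $L\ge10^7\gamma$ and $\varepsilon\le\sqrt{\Delta/\gamma}/100$, we prove that every randomized method needs at least $\frac12(10^{-7}L/\gamma)^{(n-1)/4}/\sqrt{\ln(L/\gamma)}$ queries, even if each query returns all derivatives. The hard instances are translates of one $C^\infty$ function whose critical points are all global minimizers or strict saddles. For deterministic methods we obtain the exponent $(n-1)/2$ and show that it is optimal. An exponential bound persists if convex combinations of a fixed number of Hessians are admitted, provided that $L/\gamma$ is large and $\varepsilon\sqrt{\gamma/\Delta}$ is small in terms of that number. Finally, for $K$-Lipschitz Hessians and $Q=\Delta K^2/\gamma^3$, we show that the $O(Q)$ bound of cubic regularization cannot be improved to $Q^{1-\alpha}$, already in dimension $O_\alpha(\log^2Q)$ and for $L/\gamma=O_\alpha(1)$.

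## 1 Introduction

A nonsmooth function is poorly described by its derivatives at a single point, so many methods collect derivatives from a ball around the current iterate. At first order this leads to the Goldstein ε-subdifferential and to gradient sampling [3]. The cost of this strategy is well understood. For any Lipschitz function that is bounded below, a randomized method finds a point with a small Goldstein subgradient after polynomially many samples [22, 8].

Gebken [11] proposed to sample Hessians as well. For functions with locally bounded Hessians, he introduced the *second-order ε-jet*, which collects the Taylor coefficients at the points of an ε-ball without forming convex combinations. Models built from such data can yield superlinear convergence [12]. Gebken also expected that the ε-jet would need far more samples than the $n+1$ gradients that Carathéodory's theorem provides at first order [11, Section 4.2].

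Besides speed, the classical purpose of second-order information is to tell minimizers from saddle points. If the Hessian is $K$-Lipschitz, then cubic regularization [21] finds a point with $\|\nabla f\|\le\gamma^2/K$ and $\nabla^2f\succeq-\gamma I$ in $O(\Delta K^2/\gamma^3)$ steps. Perturbed gradient methods have similar guarantees [10, 15]. This is why "benign" landscapes, whose critical points are global minimizers or strict saddles, are regarded as tractable.

In nonsmooth optimization there is no constant $K$. Proximal methods avoid certain saddles asymptotically [7], but the finite-time bounds of [6] assume Lipschitz continuity of the Hessian of the Moreau envelope near its critical points. Recently, Guan and So [13] and Lei et al. [20] obtained randomized polynomial bounds assuming only a Lipschitz gradient. Their stationarity concepts use *convex combinations* of Hessians from a ball. Such a combination may be positive definite although every Hessian in the ball is indefinite.

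In this article, we show that the convex hull cannot be dispensed with. Let $L$ bound the Hessian and let Δ bound the initial optimality gap.

- Let $n\ge2$ and $L\ge10^7\gamma$. Randomized methods need about $(10^{-7}L/\gamma)^{(n-1)/4}$ queries to come within distance $\sqrt{\Delta/\gamma}/100$ of a point with $\nabla^2f\succeq-\gamma I$. This holds for smooth functions with a benign landscape (Theorem 4.3). Deterministic methods need about the square of this number, and a simple method attains that exponent (Theorem 4.4).
- Admitting convex combinations of $k$ Hessians does not help for fixed $k$. About $2^{n/(4k)}$ queries are needed if $L\ge Ck^7\gamma$ and the radius is $\sqrt{\Delta/\gamma}/(Ck^2)$ (Theorem 4.5).
- If the Hessian is $K$-Lipschitz and $Q=\Delta K^2/\gamma^3$ is large, then $Q^{1-\alpha}$ queries are needed in dimension $O_\alpha(\log^2Q)$, even if $L/\gamma=O_\alpha(1)$ (Theorem 5.3). So no bound polynomial in $n$ and $\log K$ is possible.

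Since the hard functions are smooth, these lower bounds do not depend on the choice of a generalized Hessian. They apply to the function class of [11] and to weakly convex functions.

Our results differ from earlier lower bounds in several ways. Firstly, Kornowski and Shamir [18] proved that approaching a point with a small subgradient is exponentially hard for Lipschitz functions. Theorem 4.3 is the second-order counterpart of their result, on a class where the first-order problem is easy. Secondly, the hardness result of Guan and So [14] concerns deterministic methods, and their problem becomes tractable under randomization. Thirdly, the exponential bound of [9] concerns unperturbed gradient descent only, and the PLS-hardness in [17] concerns tolerances given in binary, whereas our tolerances are constants. Finally, a bound of order $\Delta K^2/\gamma^3$ was obtained in [2] by the chain technique of [4], which uses a dimension at least as large as the number of queries.

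Section 2 fixes the terminology. Section 3 constructs the hard function, and Section 4 derives the complexity bounds. Section 5 treats Lipschitz Hessians, and Section 6 lists what remains open.

## 2 Basic concepts

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $B_\varepsilon(x)$ for the closed ball. "Smooth" means $C^\infty$. Let $\mathcal F(L,\Delta)$ be the set of functions $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. By Rademacher's theorem, such a function is twice differentiable on a set $D^2$ of full measure, and $\|\nabla^2f\|\le L$ there. Following [11], its second-order ε-jet is

$$\mathcal J^2_\varepsilon f(x):=\bigcap_{\delta>\varepsilon}\overline{\{(y,f(y),\nabla f(y),\nabla^2f(y)):y\in B_\delta(x)\cap D^2\}}.$$

**Definition 2.1.** A point $x$ is *$(\varepsilon,\tau,\gamma)$-stationary* if $\mathcal J_\varepsilon^2f(x)$ contains an element $(y,f(y),\xi,\mathcal H)$ with $\|\xi\|\le\tau$ and $\mathcal H\succeq-\gamma I$.

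For smooth $f$, this says that $B_\varepsilon(x)$ contains an approximate second-order stationary point in the usual sense. All our lower bounds hold for $\tau=\infty$, and hence for every τ.

An *algorithm with $q$ queries* adaptively chooses $q$ points. At each of them it receives the value of $f$ and all derivatives that exist there. It then outputs an arbitrary point. It may be randomized, it knows all parameters of the problem, and its computations are unrestricted.

## 3 A benign landscape with hidden minimizers

The function constructed in this section has its minimizers on a lattice, which we will later shift by an unknown vector θ. At a typical point, the negative curvature of the function only leads to a very fine refinement of this lattice. Near that refinement, the negative curvature leads to a slightly coarser one, and so on. An algorithm therefore has to learn the binary digits of θ from the least significant to the most significant.

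### 3.1 Smoothing a minimum without losing negative curvature

Mollification averages Hessians and may destroy negative curvature. We instead combine a smoothed minimum with the sup-convolution of Lasry and Lions [19].

**Lemma 3.1.** *Let $\kappa\ge1$ and $\mu\ge2\kappa$. Let $(g_i)_{i\in\mathcal I}$ be finitely many smooth $\mathbb Z^n$-periodic functions with diagonal Hessians $\nabla^2g_i\preceq\kappa I$. Assume that*

$$g_i(z)=g_j(z),\ i\ne j\quad\Longrightarrow\quad\nabla g_i(z)\ne\nabla g_j(z),\tag{1}$$

*and put $g:=\min_ig_i$. For every sufficiently small $\eta>0$ there are smooth functions $F_S$, $\emptyset\ne S\subseteq\mathcal I$, and a map $x\mapsto z=z(x)$ such that $F:=F_{\mathcal I}$ and $\mathcal I(x):=\{i:g_i(z)\le g(z)+\eta\}$ have the following properties.*

*(i) $-\mu I\preceq\nabla^2F\preceq2\kappa I$ and $\inf g-\eta\le F\le\sup g$. Every common period of the $g_i$, $i\in S$, is a period of $F_S$.*

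*(ii) $\nabla F(x)=\mu(z-x)\in\operatorname{conv}\{\nabla g_i(z):i\in\mathcal I(x)\}$.*

*(iii) If $\mathcal I(x)\subseteq S$, then $F=F_S$ near $x$ and $2\kappa\|z-x\|^2\le g(z)+\eta-\min_{i\in S}\inf g_i$.*

*(iv) For each $x$, either $\lambda_{\min}(\nabla^2F(x))\le-\mu/2$, or there is a "dominant" index $i\in\mathcal I(x)$. This means that $\|\nabla F(x)-\nabla g_i(z)\|\le1$ and that, for every coordinate ℓ,*

$$\partial_\ell^2g_i(z)\le-1\quad\Longrightarrow\quad\partial_\ell^2F(x)\le-2/5.$$

*Proof.* Let χ vanish on $(-\infty,-1]$ and satisfy $\chi'(u)=c\exp(u-\frac1{1+u})$ for $u>-1$, where $c$ is chosen such that $\chi(0)=1$. Then χ is smooth and $\chi''\ge\chi'\ge0$. Define $G_S(z)$ as the unique solution of

$$\sum_{i\in S}\chi\Big(\frac{G_S(z)-g_i(z)}\eta\Big)=1.\tag{2}$$

It is smooth by the implicit function theorem, and $\min_Sg_i-\eta<G_S\le\min_Sg_i$. Let $\lambda_i$ be the values of $\chi'$ at the arguments in (2), normalized to have sum one. Differentiating (2) twice gives

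$$\nabla G_S=\sum_i\lambda_i\nabla g_i,\qquad\nabla^2G_S\preceq D-\Sigma/\eta\preceq\kappa I,\tag{3}$$

where $D:=\sum_i\lambda_i\nabla^2g_i$ and $\Sigma:=\sum_i\lambda_i(\nabla g_i-\nabla G_S)(\nabla g_i-\nabla G_S)^\top$. Now set

$$F_S(x):=\max_z\ G_S(z)-\tfrac\mu2\|z-x\|^2.$$

This problem is strongly concave, and its solution is given by the inverse of the diffeomorphism $z\mapsto z-\nabla G_S(z)/\mu$. Hence $F_S$ is smooth. For $S=\mathcal I$, write $G:=G_{\mathcal I}$ and let $z(x)$ be the solution. Then

$$\nabla F(x)=\mu(z-x)=\nabla G(z),\qquad\nabla^2F(x)=\mu^2(\mu I-\nabla^2G(z))^{-1}-\mu I.\tag{4}$$

This proves (i). It also proves (ii), since $\lambda_i>0$ implies $i\in\mathcal I(x)$.

If $\mathcal I(x)\subseteq S$, then the terms with $i\notin S$ in the equation for $G$ vanish near $z(x)$. So $G=G_S$ near $z(x)$. Since critical points of concave functions are maximizers, $F=F_S$ near $x$. A gradient step of length $1/\kappa$ shows that $\|\nabla G_S(z)\|^2\le2\kappa(G_S(z)-\inf G_S)$. Together with (4) and $\mu\ge2\kappa$, this gives (iii).

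For (iv), condition (1) and periodicity yield a $b>0$ such that $|g_i-g_j|\le b$ implies $\|\nabla g_i-\nabla g_j\|\ge b$ for $i\ne j$. Let $\eta\le b$. Fix $\delta>0$, independently of η, so small that $-(1-\delta)+\delta\kappa\le-1/2$ and $2\delta\max_i\sup\|\nabla g_i\|\le1$.

If all weights at $z$ are smaller than $1-\delta$, then

$$\operatorname{tr}\Sigma=\tfrac12\sum_{i,j}\lambda_i\lambda_j\|\nabla g_i-\nabla g_j\|^2\ge\tfrac12b^2\delta.$$

For small η, (3) then gives $\lambda_{\min}(\nabla^2G(z))\le\kappa-b^2\delta/(2n\eta)\le-\mu$. By (4), this is the first alternative.

Otherwise $\lambda_i\ge1-\delta$ for some $i$, and the gradient estimate follows from (3). If $\partial_\ell^2g_i(z)\le-1$, then $D_{\ell\ell}\le-1/2$. Matrix inversion reverses the semidefinite order, so $\nabla^2F(x)\preceq\mu^2(\mu I-D)^{-1}-\mu I$. As $D$ is diagonal, $\partial_\ell^2F(x)\le-\mu/(2\mu+1)\le-2/5$. □

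### 3.2 The construction

Let $n\ge2$ and $\kappa\ge10^6$. We need two smooth 1-periodic profiles. The first is $d(u):=\sin^2(\pi u)/(2\pi^2)$. It satisfies $d''\le1$ and

$$\tfrac2{\pi^2}\operatorname{dist}(u,\mathbb Z)^2\le d(u)\le\tfrac12\operatorname{dist}(u,\mathbb Z)^2.\tag{5}$$

For the second, take a smooth, even, 1-periodic function $0\le\varphi\le\kappa$ with mean one that is nonincreasing on $[0,\frac12]$ and vanishes on $[\frac1\kappa,\frac12]$. Let $\omega''=\varphi-1$ with $\omega(0)=\omega'(0)=0$. On $[0,\frac12]$, the function $\omega'$ is concave, vanishes at both ends and is at most $\frac12-u$. Hence ω is even and 1-periodic, and

$$0\le\omega\le\tfrac18,\qquad\omega''\le\kappa,\qquad\omega''(u)=-1\ \text{ if }\operatorname{dist}(u,\mathbb Z)\ge1/\kappa.$$

For $h>0$ let $d_h(u):=h^2d(u/h)$ and $\omega_h(u):=h^2\omega(u/h)$.

Next, we refine $\Lambda_0:=\mathbb Z^n$ one coordinate at a time. For $t\ge1$ let $\ell_t\in\{1,\dots,n\}$ be congruent to $t$ modulo $n$. The lattice $\Lambda_t=\prod_\ell h_{t,\ell}\mathbb Z$ arises from $\Lambda_{t-1}$ by halving the spacing in coordinate $\ell_t$. All $h_{t,\ell}$ lie in $\{h_t,h_t/2\}$, where $h_t:=2^{-\lfloor t/n\rfloor}$. With $J:=n\lceil\log_2\sqrt\kappa\rceil$ we have

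$$h_{t,\ell}\ge\sqrt\kappa\,h_{s,\ell}\quad\text{and}\quad h_t\ge\sqrt\kappa\,h_s\qquad\text{for }t\le s-J.\tag{6}$$

Fix $T\ge J$ and define

$$g_0(z):=-a_0+\kappa\sum_\ell d(z_\ell),\qquad g_t(z):=-a_t+\kappa\sum_{\ell\ne\ell_t}d_{h_{t,\ell}}(z_\ell)+\omega_{2h_{t,\ell_t}}(z_{\ell_t})\quad(1\le t\le T).$$

For $t\ge1$, the function $g_t$ is $\Lambda_{t-1}$-periodic. We choose $a_T=0$ and $a_{t-1}-a_t\in(2h_{t-1}^2,3h_{t-1}^2)$. By Sard's theorem, (1) holds for almost every such choice. Let $F$ be given by Lemma 3.1 with $\mu=2\kappa$ and $\eta<h_T^2$. Summing a geometric series and estimating $g_T$, we obtain

$$g_s\ge-4nh_t^2\ \ (s\ge t),\qquad g\le g_T\le\tfrac12\kappa nh_T^2.\tag{7}$$

In particular, $\sup F-\inf F\le5n$. The next lemma shows that a piece is undercut by its predecessor wherever it lacks negative curvature.

**Lemma 3.2.** *If $t\ge1$ and $t\in\mathcal I(x)$, then $\partial^2_{\ell_t}g_t(z(x))=-1$.*

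*Proof.* Otherwise $\operatorname{dist}(z_{\ell_t},h\mathbb Z)\le h/\kappa$ for $h=h_{t-1,\ell_t}$. Apart from the constants, $g_{t-1}$ and $g_t$ differ only in the coordinate $\ell_t$ and, if $t\ge2$, in the coordinate $\ell_{t-1}$. The corresponding terms of $g_t$ are nonnegative. Therefore

$$g_{t-1}(z)-g_t(z)\le-2h_{t-1}^2+\frac{h_{t-1}^2}{2\kappa}+\frac{(2h_{t-1})^2}8\le-h_{t-1}^2<-\eta,$$

which contradicts $t\in\mathcal I(x)$. □

The coarse pieces influence $F$ only inside the thin, $\Lambda_t$-periodic sets

$$U_t:=\Big\{x:\sum_{\ell\ne\ell_t}\operatorname{dist}(x_\ell/h_{t,\ell},\mathbb Z)^2\le14^2\,n/\kappa\Big\}.$$

For $t=0$ the sum runs over all coordinates.

**Lemma 3.3.**

*(a) For $s\le T-J$ there is a $\Lambda_s$-periodic function $F_s$ that coincides with $F$ near every point outside $U_0\cup\dots\cup U_s$.*

*(b) $\lambda_{\min}(\nabla^2F(x))\le-2/5$ for all $x\notin U_0$.*

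*(c) The same inequality holds at every critical point outside $\mathbb Z^n$, and $\mathbb Z^n$ is the set of global minimizers of $F$.*

*Proof.* (a) Let $t:=\min\mathcal I(x)$ and suppose that $t\le T-J$. We show that $x\in U_t$. By (6) and (7),

$$g_t(z)\le g(z)+\eta\le\kappa nh_T^2\le nh_t^2.$$

So $\kappa\sum_{\ell\ne\ell_t}d_{h_{t,\ell}}(z_\ell)\le5nh_t^2$, and (5) gives

$$\sum_{\ell\ne\ell_t}\operatorname{dist}(z_\ell/h_{t,\ell},\mathbb Z)^2\le100\,n/\kappa.$$

Lemma 3.1(iii) with $S=\{t,\dots,T\}$ gives $2\kappa\|z-x\|^2\le5nh_t^2$. Hence $\sum_\ell(z_\ell-x_\ell)^2/h_{t,\ell}^2\le10n/\kappa$. Since $10+\sqrt{10}<14$, we obtain $x\in U_t$. By Lemma 3.1(i) and (iii), we can now take $F_s:=F_{\{s+1,\dots,T\}}$.

(b) By the above, $0\notin\mathcal I(x)$. The claim follows from Lemma 3.1(iv) and Lemma 3.2.

(c) Let $\nabla F(x)=0$ and $\lambda_{\min}(\nabla^2F(x))>-2/5$. Then $z(x)=x$, and the index $0$ is dominant. Thus

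$$\sum_\ell\sin^2(2\pi x_\ell)\le4\pi^2/\kappa^2\qquad\text{and}\qquad\kappa\cos(2\pi x_\ell)>-1\quad\text{for all }\ell.$$

These inequalities force all the cosines to be positive. Hence $d(x_\ell)\le\sin^2(2\pi x_\ell)/(4\pi^2)$ and $g_0(x)\le-a_0+1/\kappa$. All other pieces exceed $-a_0+2$, so $\mathcal I(x)=\{0\}$. By Lemma 3.1(ii), $\nabla g_0(x)=0$, and therefore $x\in\mathbb Z^n$. The last claim follows because $F$ is periodic and attains its minimum. □

## 4 The number of samples needed for second-order stationarity

### 4.1 Lower bounds

We hide $F$ by shifting it by a uniformly distributed $\theta\in\Lambda_T/\mathbb Z^n$. We first estimate the chance of guessing coarse digits of θ from fine ones.

**Lemma 4.1.** *Let $t\le s-J$, and let θ be uniform on a coset of $\Lambda_s$ modulo $\mathbb Z^n$. For $x\in\mathbb R^n$, $r>0$ and any set $A$ of coordinates,*

$$\mathbb P\Big(\sum_{\ell\in A}\operatorname{dist}\big((x_\ell-\theta_\ell)/h_{t,\ell},\mathbb Z\big)^2\le r^2|A|\Big)\le\big(e(\kappa^{-1/2}+2r)\big)^{|A|}.$$

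*Proof.* Modulo one, the variables $(x_\ell-\theta_\ell)/h_{t,\ell}$ are independent. By (6), each is uniform on at least $\sqrt\kappa$ equally spaced points. Let $v_\ell$ be its distance to $\mathbb Z$. Comparing a sum with an integral gives $\mathbb E\exp(-v_\ell^2/r^2)\le\kappa^{-1/2}+\sqrt\pi\,r$. Now apply Markov's inequality to $\exp(-\sum_{\ell\in A}v_\ell^2/r^2)$. □

We state the simulation argument abstractly, because it will be used twice.

**Lemma 4.2.** *Let $\mathbb Z^n=\Lambda_0\subseteq\dots\subseteq\Lambda_T$ be lattices, where $T=(q+1)J$. Let $F$ be a smooth $\mathbb Z^n$-periodic function and let $U_t$ be $\Lambda_t$-periodic sets for which the conclusion of Lemma 3.3(a) holds. Let $V$ be a $\mathbb Z^n$-periodic set. Assume that for every $x$, and for θ uniform on any coset of $\Lambda_s$,*

$$\mathbb P(x-\theta\in U_t)\le p\quad(t\le s-J),\qquad\mathbb P(x-\theta\in V)\le p'\quad(s=J).$$

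*Run an algorithm with $q$ queries on $F(\cdot-\theta)$.*

*(a) If θ is uniform on $\Lambda_T/\mathbb Z^n$, then the output lies in $\theta+V$ with probability at most $2q^2Jp+p'$.*

*(b) If the algorithm is deterministic and $\max\{2qJp,p'\}\le1/4$, then the output lies outside $\theta+V$ for some $\theta\in\Lambda_T$.*

*Proof.* Fix the random seed of the algorithm. Put $s_j:=T-jJ$, and let $\mathcal G_j$ be the σ-algebra generated by θ modulo $\Lambda_{s_j}$. Then $\mathcal G_0\subseteq\dots\subseteq\mathcal G_{q+1}$, where $\mathcal G_0$ is trivial and $\mathcal G_{q+1}$ determines θ.

Consider the auxiliary run in which the $j$-th query $x^j$ is answered with the derivatives of $F_{s_j}(\cdot-\theta)$. Let $x^{q+1}$ be its output. By periodicity and induction, $x^j$ is $\mathcal G_{j-1}$-measurable.

For $1\le j\le q$, let $E_j$ be the event that $x^i-\theta\in U_t$ for some $i\le j$ and some $t$ with $s_{j+1}\le t\le s_j$. Let $E_{q+1}$ be the event that $x^{q+1}-\theta\in V$. Then

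$$\mathbb P(E_j\mid\mathcal G_{j-1})\le2qJp\quad(j\le q),\qquad\mathbb P(E_{q+1}\mid\mathcal G_q)\le p'.$$

If none of $E_1,\dots,E_q$ occurs, then $x^i-\theta\notin U_0\cup\dots\cup U_{s_i}$ for all $i\le q$. In that case the auxiliary run is the true run. This proves (a).

For (b), note that $E_j\in\mathcal G_{j+1}$ for $j\le q$. For $j=1,\dots,q+1$ we choose nested atoms of $\mathcal G_j$ on which $E_1,\dots,E_{j-1}$ fail and $\mathbb P(E_j\mid\mathcal G_j)\le1/2$. For $j=1$, such an atom exists by Markov's inequality.

Given the atom for $j\le q$, choose a random atom of $\mathcal G_{j+1}$ inside it. The event $E_j$ occurs on it with probability at most $1/2$. By Markov's inequality, $\mathbb P(E_{j+1}\mid\mathcal G_{j+1})>1/2$ holds with probability less than $1/2$. So a suitable atom exists. The last atom is a single θ for which all the events fail. □

We can now prove our main result.

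**Theorem 4.3.** *Let $n\ge2$, $q\ge1$, $\gamma,\Delta>0$ and $L\ge10^7\gamma$. Put*

$$\varepsilon:=\frac1{100}\sqrt{\frac\Delta\gamma},\qquad\beta:=\ln\Big(\frac L\gamma\Big)\Big(\frac{10^7\gamma}L\Big)^{(n-1)/2}.$$

*There are a smooth function $f$ with $\|\nabla^2f\|\le L$ and $\sup f-\inf f\le\Delta$, and a finite set of translates of $f$, with the following properties.*

*(a) $\lambda_{\min}(\nabla^2f)<-\gamma$ at every critical point that is not a global minimizer, and at every point farther than $9\sqrt{\Delta/L}$ from the global minimizers.*

*(b) On a uniformly random translate, every algorithm with $q$ queries outputs an $(\varepsilon,\infty,\gamma)$-stationary point with probability at most $q^2\beta+2^{-n}$.*

*(c) If $q\le1/(4\beta)$, then every deterministic algorithm with $q$ queries fails to output such a point on some translate.*

*In particular, success with probability $1/2$ on all of $\mathcal F(L,\Delta)$ requires at least $1/(2\sqrt\beta)$ queries.*

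*Proof.* Use the construction of Section 3 with $\kappa:=L/(8\gamma)$ and $T:=(q+1)J$. Set

$$f(x):=\frac\Delta{5n}F(x/b),\qquad b^2:=\frac\Delta{20n\gamma},\tag{8}$$

and consider the translates by $b\theta$ with $\theta\in\Lambda_T/\mathbb Z^n$. Since $\nabla^2f(x)=4\gamma\nabla^2F(x/b)$, the bounds on $f$ hold. Part (a) follows from Lemma 3.3, because $14b\sqrt{n/\kappa}\le9\sqrt{\Delta/L}$.

Let $V$ be the set of points within distance $\varepsilon/b$ of $U_0$. By Lemma 3.3(b), all $(\varepsilon,\infty,\gamma)$-stationary points of $f$ lie in $bV$. The points of $V$ have distance at most

$$\big(14/\sqrt\kappa+\sqrt{20}/100\big)\sqrt n\le0.06\sqrt n$$

from $\mathbb Z^n$. So Lemma 4.1 allows us to take $p'=2^{-n}$.

Since $n\le2(n-1)$, Lemma 4.1 with $r=20/\sqrt\kappa$ allows us to take $p=(112/\sqrt\kappa)^{n-1}$. Using $J\le n\ln\kappa$ and $2n\le4^{n-1}$, we get

$$2Jp\le(448/\sqrt\kappa)^{n-1}\ln\kappa\le\beta.$$

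Parts (b) and (c) now follow from Lemma 4.2. □

### 4.2 A method with the optimal deterministic exponent

Let $0<\gamma\le L$ and $\nu:=\frac14\sqrt{\gamma/L}$. Let $\mathcal N$ be a maximal ν-separated subset of the unit sphere. Comparing volumes in a spherical shell gives

$$|\mathcal N|\le2n(1+2/\nu)^{n-1}\le(48^2L/\gamma)^{(n-1)/2}.$$

---

**Algorithm 1** Descent on spheres

**Require:** Radius $\varepsilon>0$, tolerance γ, net $\mathcal N$.

1. Set $x=0$.
2. Evaluate $f(x+\varepsilon w)$ for all $w\in\mathcal N$.
3. If $f(x+\varepsilon w)\le f(x)-\gamma\varepsilon^2/8$ for some $w$, replace $x$ by $x+\varepsilon w$ and go to step 2. Otherwise return $x$.

---

The second half of the following proof is the classical Alexandrov–Bakelman–Pucci argument, in the form of Jensen's lemma [5, Lemma A.3].

**Theorem 4.4.** *Let $f\in\mathcal F(L,\Delta)$ and $0<\gamma\le L$. Algorithm 1 uses at most $1+(1+8\Delta/(\gamma\varepsilon^2))|\mathcal N|$ function values and returns an $(\varepsilon,2\gamma\varepsilon,\gamma)$-stationary point $x$. Moreover, a uniform random point $y\in B_\varepsilon(x)$ satisfies $\|\nabla f(y)\|\le2\gamma\varepsilon$ and $\nabla^2f(y)\succeq-\gamma I$ with probability at least $(\gamma/(8L))^n$.*

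*Proof.* The number of evaluations is immediate from step 3. Let $y$ minimize $f$ on the sphere of radius ε around the returned point, and let $D:=f(x)-f(y)$. We claim that $D\le\gamma\varepsilon^2/4$.

Assume otherwise. We have $\nabla f(y)=-\lambda(y-x)$ for some $\lambda\in\mathbb R$. The inequality $f(x)\ge f(y)+\lambda\varepsilon^2-L\varepsilon^2/2$ gives $\lambda\le D/\varepsilon^2+L/2$. Choose $y'\in x+\varepsilon\mathcal N$ with $\|y'-y\|\le\nu\varepsilon$. Since $(y-x)^\top(y'-y)=-\|y'-y\|^2/2$,

$$f(y')\le f(y)+\frac{\lambda+L}2\|y'-y\|^2\le f(x)-\frac{31}{32}D+\frac3{64}\gamma\varepsilon^2<f(x)-\frac{\gamma\varepsilon^2}8.$$

This contradicts the stopping rule.

By the claim, for $\|v\|<\gamma\varepsilon/4$ the function

$$y\mapsto f(y)+\tfrac\gamma2\|y-x\|^2-v^\top(y-x)$$

attains its minimum over $B_\varepsilon(x)$ in the interior. At a minimizer we have $u(y):=\nabla f(y)+\gamma(y-x)=v$, and hence $\|\nabla f(y)\|\le2\gamma\varepsilon$. If $y\in D^2$, then also $\nabla^2f(y)\succeq-\gamma I$.

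The $2L$-Lipschitz map $u$ therefore sends the set of points with both properties, together with a null set, onto a superset of an open ball of radius $\gamma\varepsilon/4$. Comparing volumes proves the probability bound. In particular, this set of points is nonempty. □

For the radius ε of Theorem 4.3 and $\tau\ge2\gamma\varepsilon$, the deterministic complexity is therefore $(L/\gamma)^{(n-1)/2}$, up to a factor $\ln(L/\gamma)$ and a factor $C^n$ with $C$ absolute. Once $L/\gamma$ exceeds an absolute constant, the randomized complexity is $(L/\gamma)^{\Theta(n)}$.

### 4.3 Convex combinations of few Hessians

Between Definition 2.1 and the concepts of [13, 20] lie certificates that combine a bounded number of Hessians. These are intractable as well.

**Theorem 4.5.** *There is an absolute constant $C$ with the following property. Let $k,q\ge1$, $n\ge2k$, $\gamma,\Delta>0$, $L\ge Ck^7\gamma$ and $\varepsilon=\sqrt{\Delta/\gamma}/(Ck^2)$. There is a distribution on smooth functions in $\mathcal F(L,\Delta)$ such that, for every algorithm with $q$ queries and output $x$, the probability that some convex combination of $k$ Hessians from $B_\varepsilon(x)$ is $\succeq-\gamma I$ is at most*

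$$Cq^2\ln(2k)\,2^{-\lfloor n/(2k)\rfloor}.$$

*Proof.* Put $m:=\lfloor n/(2k)\rfloor\ge n/(4k)$. Let $\kappa:=C_1k^3$ with a large absolute constant $C_1$, and let $\mu:=100k\kappa^2$. This time take $h_t:=2^{-t}$, $\Lambda_t:=h_t\mathbb Z^n$, $J:=\lceil\log_2\sqrt\kappa\rceil$ and $T:=(q+1)J$. For $0\le t\le T$ and every set $A$ of $m$ coordinates, let

$$g_{t,A}(z):=-a_{t,A}+\kappa\sum_{\ell\in A}d_{h_t}(z_\ell)+\sum_{\ell\notin A}\omega_{2h_t}(z_\ell),$$

where the last sum is omitted for $t=0$. Choose $a_{t,A}\in(2nh_t^2,3nh_t^2)$ such that (1) holds, and apply Lemma 3.1 with $\eta<h_T^2$.

The estimates (6) and (7) hold for these lattices and pieces. So Lemma 4.1 remains valid, and the proof of Lemma 3.3(a) applies to the smallest level $t$ that occurs in $\mathcal I(x)$, with

$$U_t:=\bigcup_A\Big\{x:\sum_{\ell\in A}\operatorname{dist}(x_\ell/h_t,\mathbb Z)^2\le14^2n/\kappa\Big\}.$$

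Let $(t,A)\in\mathcal I(x)$ with $t\ge1$. Suppose that a set $A'$ of $m$ coordinates of $z(x)$ lies within $h_{t-1}/\kappa$ of $h_{t-1}\mathbb Z$. Then

$$g_{t-1,A'}(z)\le-nh_{t-1}^2=-4nh_t^2<g_{t,A}(z)-\eta,$$

which is impossible. Hence $\partial_\ell^2g_{t,A}(z)=-1$ for all but at most $2m-1$ coordinates.

Now consider a convex combination $H$ of the Hessians of $F$ at $k$ points outside $U_0$. Let $w$ be the total weight of those points for which the first alternative of Lemma 3.1(iv) holds. If $w>1/(20\kappa)$, then one of them has weight at least $1/(20\kappa k)$, and

$$\lambda_{\min}(H)\le-\frac\mu{40\kappa k}+2\kappa<-\frac14.$$

Suppose instead that $w\le1/(20\kappa)$. Since $k(2m-1)<n$, there is a coordinate ℓ with $\partial_\ell^2F\le-2/5$ at all the other points. Then $H_{\ell\ell}\le-\frac25(1-w)+2\kappa w<-\frac14$.

Rescale as in (8). The Hessian of $f$ is bounded by $4\gamma\mu\le L$. By the above, a successful output must lie in $b(\theta+V)$, where $V$ is the $(\varepsilon/b)$-neighborhood of $U_0$.

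There are at most $(4ek)^m$ sets $A$. Apply Lemma 4.1 to each of them, with $r=28\sqrt{k/\kappa}+\sqrt{80k}/(Ck^2)$. If $C_1$ and then $C$ are large, a union bound allows us to take $p=p'=2^{-m}$. Lemma 4.2(a) completes the proof. □

## 5 Lipschitz continuous Hessians

When $q$ is exponential in $n$, the function of Theorem 4.3 involves exponentially many scales. This leaves open whether a cost polynomial in $n$ and $\log K$ is possible for $K$-Lipschitz Hessians. We exclude this with a second construction. It arranges a chain of hidden variables, as in [4], in a recursion that reuses coordinates in the spirit of the Klee–Minty cube [16].

For a phase vector $\theta\in[0,2\pi)^N$, we call

$$s_\theta(y):=\frac1N\sum_{\ell=1}^N\cos(y_\ell-\theta_\ell),\qquad y\in\mathbb R^N,$$

a *score*. It satisfies $\|\nabla s_\theta\|\le N^{-1/2}$ and $\|\nabla^2s_\theta\|,\|\nabla^3s_\theta\|\le N^{-1}$. For fixed $y$ and uniform θ, Hoeffding's inequality gives

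$$\mathbb P(s_\theta(y)\ge1/8)\le e^{-N/128}.\tag{9}$$

We work with positive curvature and change the sign at the end.

**Lemma 5.1.** *Let $s=s_\theta(y)\le1/2$, and let φ be smooth with $\varphi''(s)\ge4\varphi'(s)\ge0$. Then $\lambda_{\max}(\nabla^2(N\varphi\circ s_\theta)(y))\ge\varphi'(s)/4$.*

*Proof.* Let $c_\ell:=\cos(y_\ell-\theta_\ell)$ and $v_\ell:=\sin(y_\ell-\theta_\ell)$. The Hessian equals $-\varphi'(s)\operatorname{diag}(c)+\varphi''(s)vv^\top/N$. If $c_\ell\le-1/4$ for some ℓ, use the ℓ-th diagonal entry. Otherwise $v_\ell^2\ge\frac34(1-c_\ell)$ for all ℓ, so $\|v\|^2\ge3N/8$. The direction $v$ then gives at least $-\varphi'(s)+\frac32\varphi'(s)$. □

Fix a smooth function Ψ that vanishes on $(-\infty,\frac18]$ and satisfies $\Psi''\ge4\Psi'\ge0$ everywhere. We also require $\Psi'\ge1$ and $\Psi''-4\Psi'\ge1$ on $[\frac14,\frac12]$. For example, $\Psi'(s)$ may be a large multiple of $\exp(4s-1/(s-\frac18))$ for $s>\frac18$.

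Fix also smooth cutoffs $\chi_\downarrow,\chi_\uparrow:\mathbb R\to[0,1]$. The function $\chi_\downarrow$ equals $1$ up to $\frac14$ and $0$ from $\frac13$ on. The function $\chi_\uparrow$ equals $0$ up to $\frac38$ and $1$ from $\frac12$ on.

Let $m\ge2$, and let $M\ge1$ be an absolute constant specified below. Put

$$C_0:=M\Psi(1)+e^4(1+\Psi(1)),\qquad\rho^2:=1/(C_0m).$$

We define functions $P$ of *depth* $D$ on $\mathbb R^{(mD+1)N}$, each with an ordered list of scores.

At depth $0$, let $P:=Ne^{4s}$ with a single score $s$.

At depth $D\ge1$, the variables are $(y_1,\dots,y_m,x')$ with $y_j\in\mathbb R^N$. Take scores $s_j=s_{\theta_j}(y_j)$. Take also functions $P_1,\dots,P_m$ of depth $D-1$, each with its own phases, and let $\sigma_j$ be the last score of $P_j$. With $w_j:=\chi_\downarrow(s_j)\prod_{i<j}\chi_\uparrow(s_i)$, set

$$P:=MN\sum_{j=1}^m\Psi(s_j)+\rho^2\sum_{j=1}^mw_j\Big(P_j(x'/\rho)+N\Psi\big(\sigma_j(x'/\rho)\big)e^{4s_j}\Big).\tag{10}$$

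The list of $P$ consists of the list of $P_1$, then $s_1$, then the list of $P_2$, then $s_2$, and so on. We regard all these scores as functions of the full variable. The last score is $\sigma:=s_m$, and the length $T$ of the list satisfies $m^D\le T\le3m^D$.

The weights $w_j$ have pairwise disjoint supports. By induction and the choice of ρ, we have $0\le P\le N(mM\Psi(1)+e^4)$, and $\rho^2$ times each large bracket in (10) is at most $N$. Consequently, the first two derivatives with respect to any $s_j$ of the second term of (10) are bounded by $C'N$. Here $C'$ depends only on the cutoffs. We set $M:=5C'+1$.

**Lemma 5.2.** *Let $P$ have depth $D$ and last score σ.*

*(a) $\|\nabla^2P\|\le C$ and $\|\nabla^3P\|\le C\rho^{-D}$, where $C$ depends only on $m$.*

*(b) If $\sigma(x)\le1/2$, then $\lambda_{\max}(\nabla^2P(x))\ge c_*:=\rho^2e^{-4}/4$.*

*(c) Let $t\ge1$, and let $P^{[t]}$ arise from $P$ by replacing the scores in positions $>t$ by zero. If all scores in positions $\ge t$ are smaller than $1/8$ at $x$, then $P=P^{[t]}$ near $x$.*

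*Proof.* (a) Split the variables into blocks $0,\dots,D$ according to the level of the recursion, starting with $(y_1,\dots,y_m)$. Write $\nabla_i$ for the derivative with respect to block $i$. All norms below are suprema over the domain.

Write $P=E+\rho^2\sum_jw_jP_j(x'/\rho)$. The function $E$ depends only on blocks $0$ and $1$, and it is $N$ times a fixed smooth function of $2m$ scores. Thus

$$\|\nabla E\|\le C\sqrt N,\quad\|\nabla^2E\|,\|\nabla^3E\|\le C,\quad\|\nabla w_j\|\le C/\sqrt N,\quad\|\nabla^2w_j\|,\|\nabla^3w_j\|\le C/N.$$

A function of depth $0$ satisfies the same bounds as $E$.

These estimates give $\|\nabla_0P\|\le C\sqrt N$ at every depth, and hence also $\|\nabla_1P\|\le C\sqrt N$. For $i\ge2$ we have $\|\nabla_iP\|\le\rho\max_j\|\nabla_{i-1}P_j\|$. Therefore $\|\nabla_iP\|\le C\rho^i\sqrt N$ for all $i$.

It follows that $\|\nabla_0\nabla_iP\|\le C\rho^i$ at every depth, and then that $\|\nabla_1\nabla_1P\|\le C$. For all other $i,i'\ge1$ we have

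$$\|\nabla_i\nabla_{i'}P\|\le\max_j\|\nabla_{i-1}\nabla_{i'-1}P_j\|.$$

So $\|\nabla_i\nabla_{i'}P\|\le C\rho^{|i-i'|}$ for all blocks. The row sums of these bounds are at most a constant, which bounds $\|\nabla^2P\|$. Finally, the product rule gives $\|\nabla^3P\|\le C+\rho^{-1}\max_j\|\nabla^3P_j\|$, which implies the second estimate.

(b) We prove the claim for all functions $P+cN\Psi(\sigma)$ with $c\ge0$, by induction on $D$. It suffices to find the required curvature in a subset of the variables. For $D=0$ we apply Lemma 5.1. For $D\ge1$, let $j$ be the least index with $s_j\le1/2$. There are three cases.

- Suppose that $s_j\ge1/4$. As a function of $y_j$, our function has the form $N\varphi(s_j)$ with $\varphi'\ge M-C'\ge1$ and $\varphi''-4\varphi'\ge M-5C'\ge0$. Lemma 5.1 applies.
- Suppose that $s_j<1/4$ and $\sigma_j\le1/2$. Then $w_j=1$ and all other weights vanish. As a function of $x'$, our function equals $\rho^2(P_j+e^{4s_j}N\Psi(\sigma_j))(x'/\rho)$ plus a constant. The induction hypothesis applies.
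- Suppose that $s_j<1/4$ and $\sigma_j>1/2$. Then $\Psi(\sigma_j)\ge1/4$, and the weights are locally constant in $y_j$. As a function of $y_j$, our function equals $N\varphi(s_j)$ plus a constant, where φ is the sum of $\rho^2\Psi(\sigma_j)e^{4s}$ and a nonnegative multiple of Ψ. Lemma 5.1 applies with $\varphi'\ge\rho^2e^{-4}$.

(c) The functions Ψ, $\chi_\downarrow$ and $\chi_\uparrow$ are constant below $1/8$. Apart from these, a score $s$ in a position $>t$ occurs only in one factor $e^{4s}$. Let $s^-$ be its predecessor in the list, so that $s^-<1/8$ near $x$. If $s$ was introduced at positive depth, then its factor is multiplied by $\Psi(s^-)=0$. If it was introduced at depth $0$, then it is the first score of some $P_j$ with $j\ge2$ in the recursion. Its factor is then multiplied by a weight containing $\chi_\uparrow(s^-)=0$. □

**Theorem 5.3.** *For every $\alpha\in(0,1)$ there is a constant $C$ with the following property. Let $\gamma,\Delta,K>0$ with $Q:=\Delta K^2/\gamma^3\ge C$, and let $n\ge C\ln^2Q$. There is a distribution on smooth functions $f\in\mathcal F(C\gamma,\Delta)$ with $K$-Lipschitz Hessian such that the output $x$ of every algorithm with at most $Q^{1-\alpha}$ queries satisfies, with probability at least $1-1/Q$,*

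$$\lambda_{\min}(\nabla^2f(y))\le-2\gamma\qquad\text{whenever }\|y-x\|\le\sqrt{\Delta/\gamma}\,/C.$$

*Proof.* Choose $m\ge2$ with $m^\alpha\ge C_0$, so that $\rho^{-2}\le m^{1+\alpha}$. Let $N:=\lceil384\ln Q\rceil$ and $A:=mM\Psi(1)+e^4$. Let $P$ have depth $D$ and independent uniform phases, and set

$$f(x):=-\frac\Delta{AN}P(x/b),\qquad b^2:=\frac{c_*\Delta}{2AN\gamma}.$$

By Lemma 5.2, $f\in\mathcal F(C\gamma,\Delta)$, and $\lambda_{\min}(\nabla^2f(y))\le-2\gamma$ whenever $\sigma(y/b)\le1/2$. The Hessian is $K$-Lipschitz if $C''N\rho^{-2D}\le Q$, where $C''\ge3$ depends only on $m$.

Let $D$ be the largest integer that satisfies this inequality. For large $Q$,

$$Q\ge T\ge m^D\ge\Big(\frac{\rho^2Q}{C''N}\Big)^{1/(1+\alpha)}\ge Q^{1-\alpha}+1.$$

The dimension $(mD+1)N$ is $O_\alpha(\ln^2Q)$. Any further variables are left unused.

Fix the random seed. Consider the auxiliary run in which the $t$-th query is answered using $P^{[t]}$ in place of $P$, and treat the output as query number $q+1\le T$. The $t$-th query is independent of the phases in positions $\ge t$. By (9), with probability at least $1-T^2e^{-N/128}\ge1-1/Q$, all scores in positions $\ge t$ are below $1/8$ at the $t$-th query, for every $t$.

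In that case, Lemma 5.2(c) shows that the auxiliary run is the true run. Moreover, $\sigma(x/b)<1/8$ at the output. Since σ is $N^{-1/2}$-Lipschitz, we have $\sigma(y/b)\le1/2$ whenever $\|y-x\|\le\frac38b\sqrt N$. This radius is a constant multiple of $\sqrt{\Delta/\gamma}$. □

**Remark 5.4.** Take $\alpha=1/2$, $\gamma=\Delta=1$ and $\ln Q=\sqrt{n/C}$. Then $e^{\Omega(\sqrt n)}$ queries are needed, although $\log K=O(\sqrt n)$ and all other parameters are constants.

Theorem 5.3 also limits the convexified concepts with radius δ. For $K=\gamma/(2\delta)$, a single unit vector $v$ satisfies $v^\top\nabla^2f(y)v\le-\frac32\gamma$ on the whole ball $B_\delta(x)$ around the output. So these concepts require $(\Delta/(4\gamma\delta^2))^{1-\alpha}$ queries, in a dimension that is polylogarithmic in this number.

## 6 Conclusion and outlook

We have shown that a bound on the Hessian does not suffice to approach second-order stationary points efficiently. The cost is exponential in the dimension, even for randomized methods that see all derivatives of a smooth function with a benign landscape. A polynomial guarantee must therefore restrict the function class further or weaken the stationarity concept. Admitting convex combinations of a fixed number of Hessians is not a sufficient weakening.

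Three gaps remain.

- For randomized methods, our exponents $(n-1)/4$ and $(n-1)/2$ do not match. Sampling followed by descent, as in Aldous' algorithm [1], appears to give a square-root saving on our instances. We have no such method for general functions.
- Theorem 4.3 requires $L/\gamma$ to exceed a large constant, which we did not try to optimize. We do not know whether the cost is exponential for every fixed ratio $L/\gamma>1$.
- If $\log K$ is polynomial in $n$ and the other parameters are suitable constants, our bounds are $e^{\Omega(\sqrt n)}$ and $e^{O(n)}$. Whether a subexponential method exists in this regime is open.
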